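# A regularity alternative for monotone polynomial equations of second order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scalar second order equations in divergence form whose nonlinearity is a monotone polynomial mapping of $(u,\nabla u)$, strictly monotone in $\nabla u$. The coefficients are smooth, and the degree of the energy along each line through the origin is assumed independent of $x$. No growth condition, coercivity or variational structure is required. We attach $n+1$ even integers to the equation and show that they decide between two extremes. In the first, every finite energy solution with bounded right hand side is locally Lipschitz, and it is analytic if the equation is elliptic with analytic data. In the second, generic Dirichlet data on a small neighbourhood of any point produce finite energy solutions that are unbounded on every open subset.

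## 0. Introduction

Frehse [6] showed that semi-coercive monotone mappings with polynomial behaviour obey the Fredholm alternative of the linear theory. From this he obtained weak solutions of elliptic systems with polynomial nonlinearities. His application presupposes a growth bound and a Gårding inequality with one common exponent, and it leaves aside whether the solutions are classical. For linear equations with smooth coefficients, ellipticity settles that question. For polynomial equations it does not: Giaquinta [8], Marcellini [15] and Hong [11] found unbounded minimizers of convex quartic integrals.

Here we determine which scalar second order equations of this kind have only regular solutions. Let $\Omega\subset\mathbb R^n$ be open, $n\ge2$. We write $\eta=(\eta_0,\xi)\in\mathbb R^{1+n}$ and $Ju=(u,\nabla u)$, and we study
$$Tu:=A_0(x,Ju)-\sum_{i=1}^n\partial_iA_i(x,Ju)=f$$
under the following conditions on $A=(A_0,\dots,A_n)$.

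**(0.1)** *"Polynomial behaviour".* $A$ is a polynomial in $\eta$ with coefficients in $C^\infty(\Omega)$.

**(0.2)** *"Monotonicity".* $(A(x,\eta)-A(x,\eta'),\eta-\eta')\ge0$, with strict inequality if $\eta_0=\eta_0'$ and $\eta\ne\eta'$.

**(0.3)** *"Constant type".* For each $v\in\mathbb R^{1+n}$ the number $d(v)=\max\{2,\ \deg_t(A(x,tv),tv)\}$ is independent of $x$.

Condition (0.3) is automatic if $A$ does not depend on $x$. For conclusions beyond Lipschitz continuity we also use

**(0.4)** *"Ellipticity".* $\sum_{i,j=1}^n\partial_{\eta_j}A_i(x,\eta)\theta_i\theta_j>0$ for all $x$, $\eta$ and $\theta\neq0$.

We shall see that the sets $\{v:d(v)\le k\}$, $k\geq2$, are linear subspaces. The *exponents* of $T$ are
$$p_0=\min\{d(v):v_0=1\},\qquad p_i=\min\big\{k:\dim\{v:v_0=0,\ d(v)\le k\}\ge i\big\}\quad(1\le i\le n).$$
They are even, and $2\le p_1\le\dots\le p_n$. A function $u\in H^1_{loc}$ has *finite energy* if $(A(x,Ju),Ju)\in L^1_{loc}$. This implies $A(x,Ju)\in L^1_{loc}$, and the equation is understood in the sense of distributions.

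**Alternative theorem.** *Assume (0.1)–(0.3).*

**(I)** *Suppose that*
$$p_0>p_n\qquad\text{or}\qquad\sum_{i=1}^n\Big(\frac1{p_i}-\frac1{p_n}\Big)\le1.\tag{0.5}$$
*Then every finite energy solution of $Tu=f\in L^\infty_{loc}$, on any open subset of $\Omega$, is locally Lipschitz. If (0.4) holds and $f$ is smooth, then $u$ is smooth. If moreover $f$ and the coefficients are analytic, then $u$ is analytic.*

**(II)** *Suppose that (0.5) fails. Then every point of $\Omega$ has a neighbourhood $U$ such that, for each $f\in L^\infty(U)$, the equation has a finite energy solution in $U$ which is essentially unbounded from above and from below on every nonempty open subset of $U$. This occurs for a dense $G_\delta$ set of Dirichlet data.*

*In case (II), the conclusions of (I) still hold for finite energy solutions in $L^{s^*}_{loc}$, where*
$$s^*=\sum_{i=1}^n(p_n/p_i-1).$$
*No smaller exponent has this property.*

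Thus no equation in this class has partial regularity without having full regularity. For $n\le3$ only case (I) occurs, whatever the degree of $A$. When $A$ is a gradient, the theorem decides Hilbert's nineteenth problem for each convex polynomial Lagrangian $F(u,\nabla u)$ with $F_{\xi\xi}>0$. We do not treat systems or equations of higher order.

The proof starts from an algebraic fact. After a linear change of variables, every strictly monotone polynomial mapping has a quasi-homogeneous principal part which is again strictly monotone (section 1). This leads to local bounds (section 2). The principal part may fail to be elliptic at every point, even under (0.4), so we do not differentiate the equation. We obtain the gradient bound by a De Giorgi iteration on the gap between the upper and lower Lipschitz envelopes of $u$ (section 3). The wild solutions come from subsolutions that are unbounded along a prescribed plane and carry little energy above a high level (section 4).

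Regularity under $(p,q)$-growth, with a restriction on $q/p$, goes back to Marcellini [15], [16]; see also Bella and Schäffner [1] and Hirsch and Schäffner [10]. De Filippis, Koch and Kristensen [4] reach classes of convex polynomials through a quantitative duality condition on the Hessian. For integrands comparable to $\sum|\xi_i|^{p_i}$, the second inequality in (0.5) is the boundedness condition of Fusco and Sbordone [7], see also [5], and section 2 follows their method. The unbounded examples known to us concern special integrands with two distinct exponents and are singular on a line. Bousquet and Brasco [2] proved Lipschitz continuity of bounded minimizers, with no gap condition, for the orthotropic integrand $\sum|\xi_i|^{p_i}/p_i$, $p_i\ge2$. Orthotropic integrands with general growth are studied in [13]. The theorem above differs from these results in giving a necessary and sufficient condition for each individual equation, with neither a potential nor an orthotropic structure.

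## 1. The finite dimensional case

Let $A:\mathbb R^\ell\to\mathbb R^\ell$ be a monotone polynomial mapping with $A(0)=0$, and put $P(\eta)=(A(\eta),\eta)\ge0$. If $A$ is strictly monotone and $v\ne0$, then $P(tv)$ vanishes only at $t=0$. Its degree $d(v)$ is therefore even and at least $2$. We set $d(0)=2$.

**Theorem 1.1.** *Let $A$ be strictly monotone.*

(i) *The sets $V_k=\{v:d(v)\le k\}$, $k\ge2$, are linear subspaces.*

(ii) *Suppose that the standard basis is adapted, that is, each $V_k$ is spanned by basis vectors. Put $p_i=d(e_i)$, $\delta_R=\operatorname{diag}(R^{1/p_i})$ and*
$$A^R(\eta)=R^{-1}\delta_RA(\delta_R\eta).$$
*Then every monomial $\eta^\alpha$ occurring in $A_i$ satisfies*
$$\sum_j\alpha_j/p_j\le1-1/p_i.\tag{1.1}$$
*As $R\to\infty$, $A^R$ converges coefficientwise to a strictly monotone polynomial mapping $A^\infty$.*

This is a counterpart, at infinity and without a potential, of Schulz's normal form for convex functions of finite type [20]. We need two lemmas. The first is a variant of [6, Lemmas 1.1 and 2.2]. A related rigidity property of convex polynomials appears in [21].

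**Lemma 1.1.** *Let $A$ be a monotone polynomial mapping with $(A(w+v)-A(w),v)=0$ for some $v,w$. Then $z\mapsto(A(z),v)$ is affine, and it is constant on every line parallel to $v$.*

*Proof.* We may assume $w=0$ and $A(0)=0$. The nondecreasing polynomial $(A(tv),v)$ vanishes on $[0,1]$, hence identically. Therefore
$$0\le(A(z)-A(tv),z-tv)=P(z)-t(A(z),v)-(A(tv),z).$$
Using this for $z$ and $-z$, we see that the polynomial $(A(tv),z)$ grows at most linearly in $t$. Thus $A(tv)=tc$ for a vector $c\perp v$. The inequality now reads $t[(A(z),v)+(c,z)]\le P(z)$ for all real $t$. Hence $(A(z),v)=-(c,z)$. ∎

**Lemma 1.2.** *Let $A$ be a monotone polynomial mapping of degree at most $D$ with $A(0)=0$. Then the coefficients of $P$, and those of the nonlinear terms of $A$, are bounded in modulus by $C(\ell,D)\sum_iP(e_i)$.*

*Proof.* Subtracting a skew-symmetric linear mapping changes none of these quantities, so we may assume that $DA(0)$ is symmetric. Such mappings form a closed cone in a finite dimensional space.

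If $\sum P(e_i)=0$, then $A$ is linear by Lemma 1.1. Its matrix is symmetric and positive semidefinite with zero diagonal, so $A=0$. The linear functional $\sum P(e_i)$ thus has a positive minimum on the intersection of the cone with the unit sphere. ∎

*Proof of Theorem 1.1.* Apply Lemma 1.2 in $\mathbb R^2$ to $L^tA(L\,\cdot)$, where $L(a,b)=av+bw$. This gives
$$P(av+bw)\le C(a,b,D)\,(P(v)+P(w)).\tag{1.2}$$
Replacing $v,w$ by $tv,tw$, we obtain (i).

The mappings $A^R$ are monotone, and $(A^R(e_i),e_i)=R^{-1}P(R^{1/p_i}e_i)$ is bounded for $R\ge1$. The coefficient of $\eta^\alpha$ in $A_i^R$ is that in $A_i$ multiplied by $R^{\sum\alpha_j/p_j+1/p_i-1}$. So Lemma 1.2 yields (1.1) for the nonlinear terms. For the linear terms (1.1) holds because all $p_j\ge2$. Hence $A^\infty$ exists and is monotone.

Let $P^\infty(\eta)=(A^\infty(\eta),\eta)$. Inequality (1.2) does not require strict monotonicity, so $Z=\{P^\infty=0\}$ is a subspace. It is invariant under $\delta_2$, since $P^\infty\circ\delta_2=2P^\infty$.

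If $Z\neq\{0\}$, it contains an eigenvector $v$ of $\delta_2$. This is a nonzero combination of basis vectors with a common exponent $p_i=k$. Since the basis is adapted, $d(v)=k$. Thus $P^\infty(v)=\lim_{t\to\infty}t^{-k}P(tv)>0$, a contradiction. So $Z=\{0\}$, and Lemma 1.1 shows that $A^\infty$ is strictly monotone. ∎

We now bring an operator $T$ satisfying (0.1)–(0.3) into *normal form*. Replacing $f$ by $f-T0$, we assume $A(x,0)=0$. Then $\hat A=A+\eta_0e_0$ is strictly monotone for each $x$, and its degree function is the function $d$ of (0.3).

Choose a vector $(1,b)$ with $d(1,b)=p_0$, and a basis of the hyperplane $\{\eta_0=0\}$ adapted to the spaces $V_k\cap\{\eta_0=0\}$ and ordered by degree. For $k<p_0$ the space $V_k$ lies in this hyperplane, and for $k\geq p_0$ it contains $(1,b)$. Hence these $n+1$ vectors form an adapted basis, with degrees $p_0,\dots,p_n$.

Substitute $x=L\tilde x$ and $u(x)=e^{b\cdot x}\tilde u(\tilde x)$, and likewise in the test functions. This replaces $f$ by $e^{b\cdot x}f$ and $A$ by $M^tA(x,M\eta)$, where
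$$M=e^{b\cdot x}\begin{pmatrix}1&0\\ b&(L^t)^{-1}\end{pmatrix}.$$
We choose $L$ so that the columns of $e^{-b\cdot x}M$ are our basis. Conditions (0.1)–(0.4), the exponents and the assertions of the alternative theorem are unaffected. **From now on we assume that $A(x,0)=0$ and that the standard basis is adapted, with $d(e_i)=p_i$.**

Theorem 1.1 applies to $\hat A(x,\cdot)$, formed from the new $A$, so (1.1) holds for $A$ as well. Consequently $A^R$ and all its derivatives in $(x,\eta)$ are continuous on $\Omega\times\mathbb R^{1+n}\times[1,\infty]$. Put
$$N(\xi)=\sum_{i=1}^n|\xi_i|^{p_i},\qquad E(\eta)=1+|\eta_0|^{p_0}+N(\xi).$$

**Lemma 1.3.** *Let $D$ be the degree of $A$. For $x$ in a compact subset of $\Omega$ there are $c,C>0$ such that*
$$|A_i|+|\nabla_xA_i|\le CE^{1-1/p_i}\qquad(0\le i\le n),\tag{1.3}$$
$$(A,\eta)\ge cE-C(1+\eta_0^2),\qquad\sum_{i=1}^nA_i\xi_i\ge cN(\xi)-C(1+|\eta_0|^{p_0}).\tag{1.4}$$
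*Moreover, for $R\geq1$ and $|z|,|\xi|,|\xi'|\le3$,*
$$\sum_{i=1}^n\big(A_i^R(x,z,\xi)-A_i^R(x,z,\xi')\big)(\xi_i-\xi_i')\ge c|\xi-\xi'|^{D+1}.\tag{1.5}$$

*Proof.* Inequality (1.3) follows from (1.1).

If $R:=E(\eta)-1\ge1$, write $\eta=\delta_R\zeta$ with $E(\zeta)=2$. Every $\hat A^R$, $1\le R\le\infty$, is strictly monotone, so compactness gives $(\hat A(x,\eta),\eta)=R(\hat A^R(x,\zeta),\zeta)\ge cR$. This proves the first part of (1.4), which is trivial for $E\le2$. The second part follows from (1.3) with $i=0$ and Young's inequality.

For (1.5) write $\xi=\xi'+h\omega$ with $|\omega|=1$ and $0<h\le6$. The polynomial
$$\pi(t)=\frac d{dt}\sum_{i=1}^nA_i^R(x,z,\xi'+t\omega)\omega_i$$
is nonnegative and of degree at most $D-1$. It is not identically zero, even for $R=\infty$. By compactness one of its coefficients has modulus at least $c$. The left side of (1.5) equals $h^2\int_0^1\pi(ht)\,dt$, and (1.5) follows from the equivalence of norms on polynomials of degree at most $D-1$. ∎

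Thus $u$ has finite energy exactly when $u\in L^{p_0}_{loc}$ and $\partial_iu\in L^{p_i}_{loc}$ for all $i$. In that case $A_i(x,Ju)\in L^{p_i'}_{loc}$. By mollification, every compactly supported function of finite energy is an admissible test function.

## 2. Boundedness of solutions

**Theorem 2.1.** *Assume (0.1)–(0.3), and let $u$ be a finite energy solution of $Tu=f\in L^\infty_{loc}$. If (0.5) holds, or if $u\in L^{s^*}_{loc}$, then $u$ is locally bounded.*

We write $Q_r=(-r,r)^n$ and
$$q=\max\{p_0,p_n\},\qquad s=\max\Big\{q,\ \sum_{i=1}^n(q/p_i-1)\Big\}.$$
We shall twice use the following standard fact. If $Y_j\geq0$ and $Y_{j+1}\le C^{j+1}Y_j^{1+\alpha}$ with $\alpha>0$, then $Y_j\to0$ provided $Y_0$ is below a threshold depending only on $C$ and $\alpha$.

**Lemma 2.1.** *Let $v\in L^s(Q_2)$, $\partial_iv\in L^{p_i}(Q_2)$, and $\mathcal E=1+|v|^q+N(\nabla v)$. Suppose that measurable functions $H_0,\dots,H_n$ satisfy $\sum_{i\geq1}\partial_iH_i=H_0$ and*
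$$|H_0|\le K\mathcal E^{1-1/q},\qquad|H_i|\le K\mathcal E^{1-1/p_i}\quad(i\geq1),\qquad\sum_{i\ge1}H_i\partial_iv\ge K^{-1}N(\nabla v)-K(1+|v|^q).$$
*There is $\varepsilon_0>0$, depending only on $K$, $n$ and the exponents, such that for every $k\ge1$*
$$\int_{Q_2}(|v|-k)_+^s\le\varepsilon_0\quad\Longrightarrow\quad|v|\le2k\ \text{ a.e. in }Q_1.$$

*Proof.* By symmetry it suffices to bound $v$ from above. Put
$$k_j=k(2-2^{-j}),\qquad r_j=1+2^{-j},\qquad Y_j=\int_{Q_{r_j}}(v-k_j)_+^s.$$
Fix $j$ and let $w=(v-\frac12(k_j+k_{j+1}))_+$. Let $\zeta\in C_0^\infty(Q_{r_j})$ be a cut-off function with $\zeta=1$ on $Q_{r_{j+1}}$ and $|\nabla\zeta|\le C2^j$. Unmarked integrals are taken over $Q_{r_j}\cap\{w>0\}$. On this set $1\le v\le2^{j+3}(v-k_j)$, so
$$\int v^s\le C^{j+1}Y_j.$$

Test the equation with $\zeta^qw\,w_m^{s-q}$, where $w_m=\min(w,m)$. The derivative of $w\,w_m^{s-q}$ with respect to $w$ lies between $w_m^{s-q}$ and $(1+s-q)w_m^{s-q}$. On $\{w>0\}$, Young's inequality gives
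$$w\zeta^{q-1}|\partial_i\zeta||H_i|+w\zeta^q|H_0|\le\delta\zeta^q\mathcal E+C_\delta2^{jq}v^q.$$
Absorbing the gradient terms and letting $m\to\infty$, we obtain
$$\int\zeta^qw^{s-q}N(\nabla w)\le C^{j+1}Y_j.$$

Now put $t_i=1+s-q/p_i\in[1,s]$ and $g_i=\zeta^qw^{t_i}$. Since
$$w^{t_i-1}|\partial_iw|\le w^{s-q}(w^q+|\partial_iw|^{p_i}),$$
we have $\int|\partial_ig_i|\le C^{j+1}Y_j$. Also $g_i\le\int_{\mathbb R}|\partial_ig_i|\,dx_i$ almost everywhere. Gagliardo's product inequality therefore gives
$$\int_{Q_{r_{j+1}}}w^r\le\int\prod_{i=1}^ng_i^{1/(n-1)}\le(C^{j+1}Y_j)^{n/(n-1)},\qquad r=\frac{ns-\sum(q/p_i-1)}{n-1}.$$
Here $r\ge s$ by the choice of $s$. On $\{v>k_{j+1}\}$ we have $w\ge2^{-j-2}$. Hence $Y_{j+1}\le C^{j+1}Y_j^{n/(n-1)}$, with a new constant $C$ independent of $k$. The lemma follows. ∎

**Lemma 2.2.** *If $\sum_{i\geq1}(1/p_i-1/p_n)\le1$, every function of finite energy lies in $L^{p_n}_{loc}$.*

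*Proof.* We use Troisi's theorem [22]: if $w\in W^{1,1}(\mathbb R^k)$ has compact support and $\partial_iw\in L^{p_i}$ for $i\le k$, then $w\in L^r$ for every finite $r\geq1$ with $\sum_{i\le k}(1/p_i-1/r)\le1$.

We show by induction on $k\le n$ that a function $w\in W^{1,1}_{loc}$ on a cube in $\mathbb R^k$, with $\partial_iw\in L^{p_i}_{loc}$, lies in $L^{p_n}_{loc}$. The case $k=0$ is trivial.

Let $\bar w$ be the mean of $w$ over a compact $x_k$-interval. By induction $\bar w\in L^{p_n}_{loc}$, and Poincaré's inequality on lines gives $w-\bar w\in L^{p_k}_{loc}$. Thus $w\in L^{p_k}_{loc}$. Troisi's theorem with $r=p_n$ now applies to $w$ multiplied by a cut-off function. ∎

**Lemma 2.3.** *If $p_0>p_n$, every finite energy solution of $Tu=f\in L^\infty_{loc}$ lies in $L^r_{loc}$ for all $r<\infty$.*

*Proof.* Let $\kappa=p_0/p_n-1>0$, and note that $2\le p_n\le p_0-\kappa$. Suppose that $u\in L^{p_0+\beta-\kappa}_{loc}$ for some $\beta\geq\kappa$. This is true for $\beta=\kappa$, so it suffices to deduce $u\in L^{p_0+\beta}_{loc}$.

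Let $\zeta$ be a cut-off function and $u_m=\min(|u|,m)$. Testing with $\zeta^{p_n}u\,u_m^\beta$ gives
$$\int\zeta^{p_n}u_m^\beta(A,Ju)+\beta\int_{|u|<m}\zeta^{p_n}|u|^\beta\sum_{i\geq1}A_i\partial_iu=\int u\,u_m^\beta\Big(f\zeta^{p_n}-\sum_{i\geq1}A_i\partial_i\zeta^{p_n}\Big).$$
By (0.2), the second integral does not increase when $A_i(x,Ju)$ is replaced by $A_i(x,u,0)$. Its integrand then becomes $\zeta^{p_n}\sum_i\big(\partial_i[G_i(x,u)]-(\partial_{x_i}G_i)(x,u)\big)$, where
$$G_i(x,z)=\int_0^z1_{\{|t|<m\}}|t|^\beta A_i(x,t,0)\,dt.$$
By (1.3), $|G_i|+|\nabla_xG_i|\le C(1+|z|)^{p_0+\beta-\kappa}$. An integration by parts therefore bounds the second integral from below, uniformly in $m$.

By (1.3) and Young's inequality, the right hand side is at most
$$\delta\int\zeta^{p_n}u_m^\beta E(Ju)+C_\delta\int_{\operatorname{supp}\zeta}(1+|u|)^{\beta+p_n}.$$
With (1.4) we conclude that $\int\zeta^{p_n}u_m^\beta E(Ju)$ is bounded as $m\to\infty$. ∎

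*Proof of Theorem 2.1.* In all cases $u\in L^s_{loc}$. If $p_0>p_n$, this is Lemma 2.3. If $p_0\le p_n$ and (0.5) holds, then $s=p_n$ and it is Lemma 2.2. If (0.5) fails, then $s=s^*$ and it is the hypothesis.

By Lemma 1.3, the functions $H_i=A_i(x,Ju)$ and $H_0=A_0(x,Ju)-f$ satisfy the inequalities of Lemma 2.1 on any small cube. Dilating this cube to $Q_2$ only changes $K$. The smallness condition holds for large $k$, and the theorem follows. ∎

## 3. Regularity of bounded solutions

No restriction on the exponents is needed in this section.

**Theorem 3.1.** *Assume (0.1)–(0.3). Every locally bounded finite energy solution of $Tu=f\in L^\infty_{loc}$ is locally Lipschitz. Under (0.4), it is smooth if $f$ is smooth, and analytic if $f$ and the coefficients are analytic.*

The main step is the following lemma. It is in the spirit of Savin's theorem on small solutions [19], but the equation may be degenerate at every value of the gradient. Step 1 of the proof adapts the usual sup-convolution technique, see [3], [12]. We write $B_r$ for the ball of radius $r$ about $0$.

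**Lemma 3.1.** *Let $H(y,z,\xi)\in\mathbb R^n$ be defined for $|y|,|z|,|\xi|<3$, with $\|H\|_{C^3}\le K$ and, for some $\gamma\ge2$,*
$$(H(y,z,\xi)-H(y,z,\xi'),\xi-\xi')\ge K^{-1}|\xi-\xi'|^\gamma.\tag{3.1}$$
*Let $S\ge0$ be the symmetric part of $D_\xi H$. Let $\overline v\ge\underline v$ be an upper and a lower semicontinuous function on $\overline B_2$ which agree almost everywhere. Assume that*
$$\operatorname{tr}\big(S(y,\psi,\nabla\psi)D^2\psi\big)\ge-K\qquad(\text{resp. }\le K)\tag{3.2}$$
*at every $y\in B_2$ where a smooth function $\psi$ with $|\nabla\psi(y)|\le2$ touches $\overline v$ locally from above (resp. $\underline v$ from below).*

*There is $\varepsilon_1=\varepsilon_1(n,K,\gamma)>0$ with the following property. If $|\overline v|,|\underline v|\le\varepsilon_1$, then $\overline v=\underline v$ in $B_{1/2}$, and this function is Lipschitz there with constant $2$.*

*Proof.* We take $\varepsilon_1\le\frac14$. For $1\le L\le2$ and $0\le\mu\le\frac14$ put $\varphi(h)=L(\sqrt{|h|^2+\mu^2}-\mu)$ and
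$$v^{L,\mu}(x)=\max_{|y|\le2}\big(\overline v(y)-\varphi(x-y)\big),\qquad v_{L,\mu}(x)=\min_{|y|\le2}\big(\underline v(y)+\varphi(x-y)\big).$$
These functions are Lipschitz with constant $L$, and on $B_2$
$$-\varepsilon_1\le v_{L,\mu}\le\underline v\le\overline v\le v^{L,\mu}\le\varepsilon_1.$$
As $\mu\to0$ they converge uniformly to $v^L:=v^{L,0}$ and $v_L:=v_{L,0}$. For $x\in B_1$, every extremal point $y$ satisfies $|x-y|\le2\varepsilon_1+\mu<1$, so $y\in B_2$. Constants $C$ depend only on $n$, $K$ and $\gamma$.

*Step 1. For $\mu>0$ the function $w=v^{L,\mu}$ satisfies*
$$\operatorname{div}H(x,w,\nabla w)\ge-C\quad\text{in }\mathcal D'(B_1).\tag{3.3}$$
*The function $v_{L,\mu}$ satisfies the opposite inequality with $+C$.*

By symmetry we consider only $w$. It is semiconvex, so by Alexandrov's theorem it has a second order expansion at almost every $x\in B_1$. Fix such an $x$ and a maximizing point $y$. Put $\xi=\nabla w(x)$, $X=D^2w(x)$ and $\Pi=D^2\varphi(x-y)$. For small $h,k\in\mathbb R^n$,
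$$\overline v(y+k)\le w(x+h)+\varphi(x-y+h-k),$$
with equality at $h=k=0$. Taking $k=0$ gives $\xi=-\nabla\varphi(x-y)$ and $X+\Pi\ge0$. Hence
$$\overline v(y+k)\le\overline v(y)+(\xi,k)+\tfrac12(Xh,h)+\tfrac12(\Pi(h-k),h-k)+o(|h|^2+|k|^2).$$

For $\delta>0$ define a symmetric matrix $Y$ by
$$(Yk,k)=\min_h\big\{((X+\delta I)h,h)+(\Pi(h-k),h-k)\big\}.$$
The minimizing $h$ is linear in $k$. So a quadratic polynomial with gradient $\xi$ and Hessian $Y+\delta I$ touches $\overline v$ from above at $y$.

Let $\Sigma_1=S^{1/2}(y,\overline v(y),\xi)$ and $\Sigma_2=S^{1/2}(x,w(x),\xi)$. Insert $k=\Sigma_1e_j$ and $h=\Sigma_2e_j$ in the definition of $Y$, sum over $j$, and use (3.2). This gives
$$-K\le\operatorname{tr}\big(S(x,w(x),\xi)X\big)+C|\Pi|\,|\Sigma_1-\Sigma_2|^2+C\delta.$$
The square root of a positive semidefinite matrix function with bounded second derivatives on the whole space is Lipschitz, with a constant depending only on that bound and the dimensions [18]. We apply this to $S$ multiplied by a cut-off function. Since $|w(x)-\overline v(y)|\le2|x-y|$, we get $|\Sigma_1-\Sigma_2|\le C|x-y|$. Also $|\Pi|\,|x-y|\le C$. Letting $\delta\to0$, we find
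$$\operatorname{tr}\big(S(x,w,\nabla w)D^2w\big)\ge-C\quad\text{a.e. in }B_1.$$

Let $w_\nu$ be mollifications of $w$. They satisfy
$$\operatorname{div}H(x,w_\nu,\nabla w_\nu)\ge\operatorname{tr}\big(S(x,w_\nu,\nabla w_\nu)D^2w_\nu\big)-C.$$
The right side is bounded below uniformly in $\nu$, because $D^2w_\nu\ge-(2/\mu)I$. The derivatives of $w_\nu$ up to second order converge almost everywhere to those of $w$. Testing with a nonnegative function and using Fatou's lemma, we obtain (3.3).

*Step 2. Let $G_L=\{x\in B_1:v^L(x)>v_L(x)\}$. For $1\le L<L'\le2$ and $\frac12\le r'<r\le1$,*
$$|G_{L'}\cap B_{r'}|\le\frac C{(L'-L)^\gamma(r-r')}\int_{B_r}(v^L-v_L).\tag{3.4}$$

Put $w_1=v^{L',\mu}$ and $w_2=v_{L,\mu}$. Let $\zeta$ be a cut-off function between $B_{r'}$ and $B_r$. Test the difference of the two inequalities of Step 1 with $\zeta(w_1-w_2)\ge0$. The gradients of $w_1,w_2$ are bounded by $2$, and $H$ is bounded and Lipschitz in $z$. So (3.1) gives
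$$\int_{B_{r'}}|\nabla w_1-\nabla w_2|^\gamma\le\frac C{r-r'}\int_{B_r}(w_1-w_2).$$

Let $\mu\to0$ along a sequence, and suppose that $v^{L'}(x)>\overline v(x)$. The maximizing points $y_\mu$ for $w_1(x)$ satisfy $\overline v(y_\mu)\ge w_1(x)\ge v^{L'}(x)$. By upper semicontinuity they stay away from $x$. Hence, for almost every such $x$,
$$|\nabla w_1(x)|=\frac{L'|x-y_\mu|}{\sqrt{|x-y_\mu|^2+\mu^2}}\to L',\qquad\text{while}\quad|\nabla w_2(x)|\le L.$$
Since $v^{L'}\le v^L$, Fatou's lemma bounds the measure of $\{v^{L'}>\overline v\}\cap B_{r'}$ by the right side of (3.4). The set $\{v_{L'}<\underline v\}$ is treated in the same way, using $v^{L,\mu}$ and $v_{L',\mu}$. As $\overline v=\underline v$ almost everywhere, these two sets cover $G_{L'}$ up to a null set.

*Step 3. Iteration.* The function $v^L-v_L$ has Lipschitz constant $4$ and values in $[0,1]$. If it takes the value $h>0$ at $x\in B_{r'}$, then the ball about $x$ of radius $h(r-r')/4$ lies in $G_L\cap B_r$. Therefore
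$$\int_{B_{r'}}(v^L-v_L)\le\frac C{r-r'}\,|G_L\cap B_r|^{1+1/n}.\tag{3.5}$$
Put
$$L_j=2-2^{-j},\qquad r_j=\tfrac12(1+2^{-j}),\qquad Y_j=\int_{B_{r_j}}(v^{L_j}-v_{L_j}).$$
Combining (3.5) and (3.4) through the radius $\frac12(r_j+r_{j+1})$ gives $Y_{j+1}\le C^{j+1}Y_j^{1+1/n}$. Since $Y_0\le2\varepsilon_1|B_1|$, we have $Y_j\to0$ if $\varepsilon_1$ is small.

The gap $v^L-v_L$ is nonincreasing in $L$, so it vanishes in $B_{1/2}$ for $L=2$. Both $\overline v$ and $\underline v$ lie between these two envelopes, and the lemma is proved. ∎

To apply Lemma 3.1 to a weak solution we use the functions
$$u^*(x)=\lim_{r\to0}\operatorname*{ess\,sup}_{B_r(x)}u,\qquad u_*(x)=\lim_{r\to0}\operatorname*{ess\,inf}_{B_r(x)}u,$$
which are upper and lower semicontinuous respectively. The argument for part (i) below is of a known type, cf. [14].

**Lemma 3.2.** *Let $u$ be a bounded finite energy solution of $Tu=f$, where $|f|\le M_0$.*

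(i) *$u^*=u_*=u$ almost everywhere.*

(ii) *If a smooth function $\psi$ touches $u^*$ locally from above at $x^0$, then $T\psi(x^0)\le M_0$. If it touches $u_*$ from below, then $T\psi(x^0)\ge-M_0$.*

*Proof.* (i) The boxes $\{|x_i-x_i^0|<R^{-1/p_i},\ 1\le i\le n\}$ are the balls of the metric $\max_i|x_i-x_i^0|^{p_i/p_n}$, for which Lebesgue measure is doubling. So almost every $x^0$ is a Lebesgue point of $u$ with respect to them.

Fix such a point and $0<M\le\frac12$. For large $R$ put
$$x_i=x_i^0+MR^{-1/p_i}y_i,\qquad v(y)=\frac{u(x)-u(x^0)}M,$$
$$H_i=R^{-1+1/p_i}A_i(x,Ju)\quad(i\geq1),\qquad H_0=\frac MR\big(A_0(x,Ju)-f\big).$$
We have $N(\nabla u)=RN(\nabla v)$, and $E(Ju)\le CR(1+N(\nabla v))$ because $u$ is bounded. By (1.3) and (1.4), the hypotheses of Lemma 2.1 hold with $K$ independent of $R$.

As $R\to\infty$, $\int_{Q_2}|v|^s\to0$. Lemma 2.1 with $k=1$ gives $|u-u(x^0)|\le2M$ almost everywhere near $x^0$. Since $M$ is arbitrary, (i) follows.

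(ii) Suppose that $T\psi(x^0)>M_0$. After adding $|x-x^0|^4$ to $\psi$, we have $u^*\le\psi-|x-x^0|^4$ on a small ball $B$ about $x^0$. If $B$ and $\delta>0$ are small, then $T(\psi-\delta)>M_0$ on $B$. For small $\delta$ the function $\phi=(u-\psi+\delta)_+$ has compact support in $B$, and it is not zero by the definition of $u^*$. By (0.2),
$$0\le\int_B\big(A(x,Ju)-A(x,J(\psi-\delta)),J\phi\big)=\int_B\big(f-T(\psi-\delta)\big)\phi<0,$$
which is impossible. The second assertion is symmetric. ∎

*Proof of Theorem 3.1.* Fix $x^0$ and $0<\theta\le1$ such that $|u|,|f|\le M_0$ on a neighbourhood of $\overline{B_{3\theta}(x^0)}$. Given $M\ge1$, choose $R\geq1$ so large that $r_i:=MR^{-1/p_i}\le\theta$ for $i=0,\dots,n$. Put
$$x_i=x_i^0+r_iy_i,\qquad H_i(y,z,\xi)=A_i^R(x,r_0z,\xi),\qquad H=(H_1,\dots,H_n).$$
For smooth functions related by $\Psi(x)=M\psi(y)$ we have
$$\frac MR\,T\Psi=r_0H_0(y,\psi,\nabla\psi)-\operatorname{div}_yH(y,\psi,\nabla\psi).$$
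The $C^3$ norms of $H_0$ and $H$ on $\{|y|,|z|,|\xi|<3\}$ are bounded independently of $M$ and $R$, and $M/R\le1$.

By (1.5) and Lemma 3.2, the functions $\overline v=u^*/M$ and $\underline v=u_*/M$ satisfy the hypotheses of Lemma 3.1. Here $\gamma=D+1$, and $K$ is independent of $M$ and $R$. We may therefore choose $M\ge M_0/\varepsilon_1$. It follows that $u$ is Lipschitz near $x^0$.

Under (0.4) the equation is uniformly elliptic for bounded values of $Ju$. The De Giorgi–Nash theorem, applied to difference quotients, gives $u\in C^{1,\alpha}_{loc}$ for smooth $f$, and Schauder theory gives $u\in C^\infty$; see [9]. Smooth solutions of analytic elliptic equations are analytic [17]. ∎

## 4. Nowhere bounded solutions

Throughout this section (0.5) fails. Thus
$$p_0\le q=p_n<s^*,$$
and in particular $q>2$. For an open cube $U\Subset\Omega$ with sides parallel to the axes we use the reflexive Banach spaces
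$$W=\{u\in L^q(U):\partial_iu\in L^{p_i}(U),\ 1\le i\le n\},\qquad W_0=W\cap W_0^{1,1}(U).$$
Their elements have finite energy. Dilation and mollification show that $C^\infty(\overline U)$ is dense in $W$ and that $C_0^\infty(U)$ is dense in $W_0$. Nonnegative functions have nonnegative approximations.

**Theorem 4.1.** *Assume (0.1)–(0.3), and suppose that (0.5) fails. Every point of $\Omega$ is the centre of a cube $U$ with the following properties, for each $f\in L^\infty(U)$.*

(i) *For every $g\in W$ there is exactly one $u_g\in g+W_0$ with $Tu_g=f$.*

(ii) *For all $g$ in a dense $G_\delta$ subset of $W$, $u_g$ is essentially unbounded from above and from below on every nonempty open subset of $U$.*

(iii) *For some $g\in W$, $u_g$ is not locally bounded but lies in $L^r(U)$ for all $r<s^*$.*

We first construct barriers. Let $p_1,\dots,p_k$ be those of $p_1,\dots,p_n$ which are smaller than $q$, so that $1\le k<n$. Put $\beta_i=q/p_i-1$. For a point $a$, define $\lambda=\lambda_a(x)>0$ by
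$$\sum_{i\le k}\lambda^{2\beta_i}(x_i-a_i)^2=1.$$
This function is smooth off the plane $\{x_i=a_i,\ i\le k\}$ and tends to infinity at that plane. It is multiplied by $t$ when each $x_i-a_i$, $i\le k$, is multiplied by $t^{-\beta_i}$. Hence
$$|\partial_i\lambda|\le C\lambda^{q/p_i},\qquad|\partial_i\partial_j\lambda|\le C\lambda^{q/p_i+q/p_j-1}\qquad(i,j\le k).\tag{4.1}$$
Moreover $|U\cap\{\lambda>t\}|\le Ct^{-s^*}$, so $\lambda\in L^r(U)$ for all $r<s^*$. Since $q<s^*$, (4.1) shows that the Lipschitz truncations of $\lambda$ converge in $W$. Thus $\lambda\in W$.

We take for $U$ the cube of side $1/K$ about the given point, and translate so that $U=(0,1/K)^n$. The number $K$ is fixed by the next lemma.

**Lemma 4.1.** *For sufficiently large $K$ the following holds. Let $\lambda=\lambda_a$ or $\lambda\equiv1$. Let $\Lambda\ge1$, $0\le\tau\le4$, $m\ge0$, and*
$$\psi=\Lambda(e^{Kx_n}-\tau)\lambda-m.\tag{4.2}$$
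*Then $T\psi\le-\Lambda\lambda$ and $T(-\psi)\ge\Lambda\lambda$ at every point of $U$ where $\max(1,m/12)\le\Lambda\lambda<\infty$.*

*Proof.* The constants below are independent of $K,\Lambda,\tau,m,a$. At a point as in the statement, define $R$ by
$$R^{1/q}=\partial_n\psi=Ke^{Kx_n}\Lambda\lambda\ge K\Lambda\lambda\ge K.$$
Since $p_0\le q$, we have $|\psi|\le15\Lambda\lambda\le15K^{-1}R^{1/p_0}$. From (4.1) and $\Lambda\geq1$ we get
$$|\partial_i\psi|\le CK^{-1}R^{1/p_i}\quad(i<n),\qquad|\partial_i\partial_j\psi|\le CR^{1/p_i+1/p_j-1/q}\quad((i,j)\ne(n,n)),$$
whereas $\partial_n^2\psi=KR^{1/q}$. In particular $\zeta=\delta_R^{-1}J\psi$ satisfies $|\zeta-e_n|\le C/K$.

By the chain rule, with $A^R$ and its derivatives evaluated at $(x,\zeta)$,
$$T\psi=R^{1-1/p_0}\Big(A_0^R-\sum_{i\geq1}\zeta_i\,\partial_{\eta_0}A_i^R\Big)-\sum_{i\geq1}R^{1-1/p_i}\partial_{x_i}A_i^R-\sum_{i,j\geq1}R^{1-1/p_i-1/p_j}\partial_{\eta_j}A_i^R\;\partial_i\partial_j\psi.$$
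Therefore
$$T\psi\le R^{1-1/q}\big(C-K\,\partial_{\eta_n}A_n^R(x,\zeta)\big).$$
Now $A_n^\infty(x,te_n)=\alpha(x)t^{q-1}$ with a continuous function $\alpha>0$. For large $K$, the number $R$ is large and $\zeta$ is near $e_n$, so $\partial_{\eta_n}A_n^R(x,\zeta)\ge c>0$. Increasing $K$, we obtain $T\psi\le-R^{1-1/q}\le-\Lambda\lambda$.

The same argument applies to the mapping $-A(x,-\eta)$ and gives the second inequality. ∎

From now on we write $\langle Tu,\phi\rangle=\int_U(A(x,Ju),J\phi)$. By (1.3) and $p_0\le q$, this defines a continuous monotone mapping $T:W\to W^*$.

**Lemma 4.2.** *Assertion (i) of Theorem 4.1 holds. If $g_j\to g$ in $W$, then $u_{g_j}\to u_g$ weakly in $W$.*

*Proof.* For $v\in W_0$ and $u=g+v$, Lemma 1.3 and Young's inequality give
$$\langle Tu,v\rangle\ge c\int E(Ju)-C\int\big(u^2+E(Jg)\big).$$
Since $\|v\|_q\le C\|\partial_nv\|_q$ and $q>2$, it follows that $\langle T(g+v),v\rangle\ge c\|v\|_W^2-C$, uniformly for $g$ in bounded sets. The Browder–Minty theorem gives a solution, and the solutions are bounded when $g$ is bounded.

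Let $u,u'$ be two solutions and $v=u-u'\in W_0$. Then $(A(x,Ju)-A(x,Ju'),Jv)=0$ almost everywhere. By Lemma 1.1, $(A(x,tJv),Jv)=0$ for all $t$. The unit vectors $\omega$ with $(A(x,\omega),\omega)=0$ for some $x\in\overline U$ form a compact set, which by (0.2) does not meet $\{\omega_0=0\}$. Hence $|\nabla v|\le C|v|$. Gronwall's inequality on lines gives $v=0$.

Finally, let $u$ be a weak cluster point of $u_{g_j}$. Then $u\in g+W_0$. For $v\in W_0$ we pass to the limit in
$$\langle T(g_j+v)-f,\ g_j+v-u_{g_j}\rangle\ge0.$$
We then take $g+v=u+t\phi$ with $\phi\in W_0$ and let $t\to\pm0$. This gives $Tu=f$, so $u=u_g$. ∎

**Lemma 4.3.** *Let $\psi$ be as in (4.2), and let $g\in W$ satisfy $\psi\le g$. Suppose that there is $t\ge\max(1+\|f\|_\infty,\ m/12)$ such that $\Lambda\lambda\ge2t$ almost everywhere on $\{\psi>u_g\}$. Then $\psi\le u_g$. The corresponding statement holds for the upper barrier $-\psi$.*

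*Proof.* The function $\phi=(\psi-u_g)_+$ lies in $W_0$. Let $0\le\phi_j\in C_0^\infty(U)$ converge to it in $W$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. The function
$$\phi_{j,l}=\phi_j\;\chi(\Lambda\lambda/t)\,\big(1-\chi(\lambda/l)\big)$$
is smooth, and its support avoids the singular plane. On this support Lemma 4.1 gives $T\psi-f\le-1$. Hence
$$\langle T\psi-f,\phi_{j,l}\rangle\le-\int\phi_{j,l}.$$

As $l\to\infty$, $\chi(\lambda/l)\to0$ in $W$. The function $\chi(\Lambda\lambda/t)$ is smooth on $\overline U$ and equals $1$ where $\phi>0$. Letting first $l$ and then $j$ tend to infinity, we obtain
$$\langle T\psi-Tu_g,\phi\rangle\le-\int\phi.$$
The left side is nonnegative by (0.2). So $\phi=0$. ∎

*Proof of Theorem 4.1.* Part (i) is Lemma 4.2. Let $g\in C^\infty(\overline U)$ and $a\in U$, and choose $\Lambda_0\ge\max(\|g\|_\infty,\ 2+2\|f\|_\infty)$. Put
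$$\psi_m=e^{Kx_n}\lambda_a-m,\qquad g_m=\max(g,\psi_m).$$
Then $g_m-g=(e^{Kx_n}\lambda_a-g-m)_+\to0$ in $W$ as $m\to\infty$.

We apply Lemma 4.3 twice. First take $\psi=\Lambda_0(e^{Kx_n}-4)$ and $t=\Lambda_0/2$. Since $-3\Lambda_0\le\psi\le-\Lambda_0\le g_m$, we get $u_{g_m}\ge-3\Lambda_0$.

Next let $m\ge6\Lambda_0$. On $\{\psi_m>u_{g_m}\}$ we then have $3\lambda_a\ge m-3\Lambda_0\ge m/2$. So the lemma applies to $\psi_m$ with $t=m/12$, and
$$u_{g_m}\ge\lambda_a-m.\tag{4.3}$$
In particular $u_{g_m}$ is essentially unbounded from above near $a$.

For a ball $B\subset U$ and an integer $j$, the set
$$\{g\in W:u_g\le j\ \text{a.e. in }B\}$$
is closed by Lemma 4.2. It has no interior points, by the density of $C^\infty(\overline U)$ and the construction above with $a\in B$. By symmetry the same is true of $\{g:u_g\ge-j\text{ a.e. in }B\}$. Baire's theorem, applied to all $j$ and a countable base of balls, gives (ii).

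For (iii), fix $m\geq6\Lambda_0$. Since $\lambda_a$ has a positive lower bound on $U$, for large $\Lambda$ we have $\Lambda\lambda_a\ge\max(g_m,\ 2+2\|f\|_\infty)$. Lemma 4.3, with the upper barrier $\Lambda(4-e^{Kx_n})\lambda_a$, gives $u_{g_m}\le3\Lambda\lambda_a$. Together with (4.3) this proves (iii). ∎

Theorems 2.1, 3.1 and 4.1 together prove the alternative theorem.

## 5. Applications

For equations without lower order terms we obtain a characterization of hypoellipticity within the class of finite energy solutions.

**Theorem 5.1.** *Let $a:\mathbb R^n\to\mathbb R^n$ be a monotone polynomial mapping. The following are equivalent.*

(i) *Every finite energy solution of $-\operatorname{div}a(\nabla u)=f$ with smooth $f$, on any open set, is smooth.*

(ii) *Every such solution with analytic $f$ is analytic.*

(iii) *$(Da(\xi)\theta,\theta)>0$ for all $\xi$ and $\theta\ne0$, and $\sum_{i=1}^n(1/p_i-1/p_n)\le1$.*

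*Proof.* Here $A=(0,a)$ and $p_0=2\le p_n$. In view of the alternative theorem, it only remains to show that ellipticity is necessary for (i) and (ii).

Suppose that $(Da(\xi)\theta,\theta)=0$ with $|\theta|=1$. The polynomial $h(t)=(a(\xi+t\theta)-a(\xi),\theta)$ is nondecreasing, and $h'(0)=0$. If $h\equiv0$, then $u=(\xi,x)+|(\theta,x)|$ is a solution with $f=0$. Otherwise $h$ is a homeomorphism of $\mathbb R$, and
$$u=(\xi,x)+\int_0^{(\theta,x)}h^{-1}(t)\,dt$$
is a solution with $f=-1$. Neither function is of class $C^2$. ∎

Next let $F(\eta)$ be a convex polynomial on $\mathbb R^{1+n}$ with $F_{\xi\xi}>0$. A *local minimizer* is a function $u\in H^1_{loc}$ with $F(Ju)\in L^1_{loc}$ whose integral is not decreased by any compactly supported perturbation.

**Theorem 5.2.** *All local minimizers of $\int F(u,\nabla u)\,dx$ are analytic if and only if the exponents of $A=\nabla F$ satisfy (0.5). Otherwise there are local minimizers that are unbounded on every nonempty open subset of their domain.*

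*Proof.* Conditions (0.1)–(0.4) hold. Let $F_0(\eta)=F(\eta)-F(0)-(A(0),\eta)$ and $P(\eta)=(A(\eta)-A(0),\eta)$. Convexity gives $P(\eta/2)\le F_0(\eta)\le P(\eta)$. By Lemma 1.3, a function $u\in H^1_{loc}$ therefore has finite energy exactly when $F(Ju)\in L^1_{loc}$.

By (1.3) we may differentiate under the integral sign, so local minimizers solve $Tu=0$. Conversely, finite energy solutions are local minimizers by convexity. The alternative theorem now applies. ∎

The singularities of section 4 enter through the boundary data. On a torus, Frehse's alternative holds in the smooth category with no condition on the exponents.

**Theorem 5.3.** *Let $a:\mathbb R^n\to\mathbb R^n$ be a polynomial mapping with $(Da(\xi)\theta,\theta)>0$ for all $\xi$ and $\theta\ne0$. Let $f$ be smooth on a flat $n$-dimensional torus. Then $-\operatorname{div}a(\nabla u)=f$ has a smooth solution if and only if $\int f=0$.*

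*Proof.* The condition is clearly necessary. For the converse, note that the normal form is reached by a linear change of $x$ alone, which only changes the lattice.

By Lemma 1.3 with $\eta_0=0$, the operator is continuous, monotone and coercive on the space of periodic $H^1$ functions with mean zero and $\partial_iu\in L^{p_i}$. The Browder–Minty theorem and $\int f=0$ give a finite energy solution. Testing with $w=(\pm u-k)_+$ yields
$$\int|\nabla w|^2\le C\int_{\{w>0\}}(1+w).$$
Stampacchia's truncation argument shows that $u$ is bounded, and Theorem 3.1 completes the proof. ∎

**Example 1.** Let $n=4$ and let $q\ge4$ be even. The integrand
$$|\nabla u|^2+(\partial_3u)^4+(\partial_4u)^q$$
has $(p_1,\dots,p_4)=(2,2,4,q)$. Its local minimizers are all analytic for $q\le12$, and nowhere bounded ones exist for $q\ge14$. In the latter case, adding $u^r$ with even $r$ restores analyticity exactly when $r>q$. Adding $(\partial_2u)^4$ instead restores it for every $q$, although the smallest and the largest exponent are unchanged.

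**Example 2.** The mapping
$$a(\xi)=\big(\xi_1+\xi_2^2,\ \xi_2+\tfrac13\xi_2^3\big)$$
is elliptic, is not a gradient, and has $(p_1,p_2)=(2,4)$. The smallest eigenvalue of the symmetric part of $Da$ tends to $0$ as $|\xi_2|\to\infty$. The principal part is $a^\infty=(\xi_1+\xi_2^2,\frac13\xi_2^3)$, and the symmetric part of $Da^\infty$ has rank one at every point. Nevertheless, by Theorem 5.1, all finite energy solutions of $\operatorname{div}a(\nabla u)=0$ are analytic.
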